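# Factor analysis for diffusion processes without a rate condition on the sampling step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a factor model whose latent components are diffusion processes observed at $n$ times with step $h$. The existing limit theory requires $nh^2\to0$ and a fixed dimension $p$. We show that, for fixed $p$, the asymptotic normality of the estimated loadings and the chi-squared limit of the test for the number of factors need only $h\to0$. When $p$ grows, the unknown drifts shift the standardised test statistic by a term of exact order $ph$. We remove this shift by a periodogram correction without tuning parameters. The corrected test has the right asymptotic level and detects omitted factors whenever $h\to0$ and $p/n\to0$, for bounded or diverging $p$ and for weak or strong factors.

## 1. Introduction

Let a $p$-dimensional process $X$ be given by
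$$X_t=\Lambda f_t+e_t,$$
where the $k$-dimensional common factor $f$ and the unique factors $e^{(1)},\dots,e^{(p)}$ are unobserved and solve
$$df_t=b(f_t)\,dt+S\,dw_t,\qquad de^{(i)}_t=B_i(e^{(i)}_t)\,dt+\sigma_i\,dw^{(i)}_t .$$
The Wiener processes $w,w^{(1)},\dots,w^{(p)}$ are independent, the initial values are non-random, and the drifts are unknown. The loading matrix is normalised as $\Lambda=(I_k,A^\top)^\top$. Put $\Phi=SS^\top$ and $\Psi=\operatorname{Diag}(\sigma_1^2,\dots,\sigma_p^2)$. The parameter $\theta$ collects $\operatorname{vec}A$, $\operatorname{vech}\Phi$ and the $\sigma_i^2$, and $\Sigma(\theta)=\Lambda\Phi\Lambda^\top+\Psi$. We observe $X_0,X_h,\dots,X_{nh}$, where $h=h_n$.

Kusano and Uchida [13] introduced this model for dimensions too small for principal component methods such as [1]. They proved that a minimum contrast estimator is asymptotically normal and that the minimised contrast gives a chi-squared test for $k$. Both results assume $nh^2\to0$, a fixed $p$ and $C^4$ drifts. The extensions to structural equation models [14] and to jumps [15] keep these restrictions, and [14] leaves growing dimension for future work. The classical way to weaken $nh^2\to0$, due to Kessler [12], needs an observed state and a parametric drift.

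For independent Gaussian data, He, Wang and Xu [10] showed that the likelihood ratio keeps its chi-squared approximation exactly when $p^2/n\to0$, if $k=0$ or the covariance is fully specified. Bai and Li [5] studied likelihood estimation with many variables and strong factors. Schott [18] tested independence by the sum of squared correlations, and Hounyo, Kao and Kim [11] adapted that test to serially correlated series. The effect of serial dependence on sample correlations goes back to Bartlett [6]. These results do not cover the fitted factor model for diffusion data.

We obtain the following improvements of [13].

1. For fixed $p$, the condition $nh^2\to0$ can be deleted for the loadings and for the test. Lipschitz drifts suffice, and $f$ need not be ergodic (Theorem 1).
2. For $p\to\infty$ with $p=o(n)$, we find the null distribution of the test statistic. The relevant sampling condition is $ph\to0$, and it is sharp for every drift in our class (Theorem 2).
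3. A corrected statistic needs neither $nh^2\to0$ nor $ph\to0$, and works for all $p=o(n)$ (Theorems 3 and 4). For strong factors, the loadings remain asymptotically normal in this range (Theorem 5).

Section 2 lists the assumptions and Section 3 states the results. Section 4 works out an example, and Section 5 contains the proofs.

## 2. Notation and assumptions

For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell^1$ and maximum norms. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, $M^+$ for the Moore–Penrose inverse, and $\operatorname{diag}M$ for the vector of diagonal entries. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

Let $Y$ be the $p\times n$ matrix with columns $h^{-1/2}(X_{lh}-X_{(l-1)h})$, so that $Q=YY^\top/n$ is the realised covariance. For a matrix $Z$ with columns $Z_1,\dots,Z_n$, or a vector with these entries, put
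$$\tilde Z(\omega)=n^{-1/2}\sum_{l=1}^nZ_le^{-\mathrm il\omega}.$$
The symbol $\operatorname{av}$ denotes the average over $\omega=2\pi j/n$, $0\le j<n$. Thus $\operatorname{av}|\tilde Z|^2=\|Z\|_F^2/n$. The number of degrees of freedom for $m$ factors is
$$\nu_m=\{(p-m)^2-p-m\}/2,$$
and $\chi^2_\nu(\alpha)$ is the upper $\alpha$ point of $\chi^2_\nu$, where $0<\alpha<1$.

All limits are taken as $n\to\infty$. The number $k$ and the law of $f$ are fixed, and we always assume the following.

**[A1]** $b$ is Lipschitz and $\sup_t\mathbb E|b(f_t)|^2<\infty$.

For a fixed model, the true value $\theta_0$ is an interior point of a compact convex set $\Theta$, and we use three conditions.

**[B1]** For each $i$, $B_i$ is Lipschitz, $\sigma_i>0$, $\sup_t\mathbb E|e^{(i)}_t|^2<\infty$, and $e^{(i)}$ has an invariant probability measure $\pi_i$.

**[C1]** $\Sigma(\theta)>0$ on $\Theta$, and $\Sigma(\theta)=\Sigma(\theta_0)$ only for $\theta=\theta_0$.

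**[C2]** The Jacobian $\Delta$ of $\operatorname{vech}\Sigma(\theta)$ at $\theta_0$ has full column rank.

When $p$, $\Lambda$ and the unique factors may depend on $n$, we assume instead that the following hold for a constant $K\ge1$.

**[D1]** For all $i$, $B_i$ is $K$-Lipschitz, $xB_i(x)\le K-x^2/K$, $|e_0^{(i)}|\le K$ and $K^{-1}\le\sigma_i^2\le K$.

**[D2]** $\Phi>0$, and the rows of $\Lambda$ can be partitioned into three submatrices $\Lambda_1,\Lambda_2,\Lambda_3$ with $\Lambda_a^\top\Lambda_a\ge K^{-1}\Lambda^\top\Lambda$ for $a=1,2,3$.

**Remark 1.** [A1], [B1], [C1] and [C2] follow from the assumptions of Theorems 2 and 3 in [13]. [D1] is a uniform strengthening of [B1]. [D2] is a quantitative identifiability condition of Anderson–Rubin type [4]. It allows $\Lambda^\top\Lambda$ to stay bounded as $p$ grows, so the factors may be weak.

## 3. Main theorems

### 3.1. Fixed dimension

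Let $D_p$ be the duplication matrix and $\mathcal W(\Sigma)=2D_p^+(\Sigma\otimes\Sigma)D_p^{+\top}$. The contrast of [13] is
$$\mathbb F(\Sigma)=\operatorname{vech}(Q-\Sigma)^\top\mathcal W(\Sigma)^{-1}\operatorname{vech}(Q-\Sigma)=\tfrac12\operatorname{tr}\{(\Sigma^{-1}Q-I)^2\}.$$
Let $\hat\theta$ minimise $\mathbb F(\Sigma(\theta))$ over $\Theta$, let $\hat A$ be its loading part, and put $\mathcal W_0=\mathcal W(\Sigma(\theta_0))$.

**Theorem 1.** Assume [A1], [B1], [C1], [C2] and $h\to0$. Then $\hat\theta\to\theta_0$ in probability, and
$$\sqrt n\operatorname{vec}(\hat A-A)\xrightarrow{d}N(0,\mathcal V),\qquad n\mathbb F(\Sigma(\hat\theta))\xrightarrow{d}\chi^2_{\nu_k},$$
where $\mathcal V$ is the loading block of $(\Delta^\top\mathcal W_0^{-1}\Delta)^{-1}$.

**Remark 2.** The limits are those of [13], but $h$ may tend to zero arbitrarily slowly. The drifts do bias $Q$, but the bias is absorbed by the estimates of $\Phi$ and $\Psi$. For those estimates $nh^2\to0$ cannot be deleted. If $B_i(x)=-ax$ with $a>0$, the proofs of Theorem 1 and Lemma 2 give $\hat\sigma_i^2=\sigma_i^2(1-e^{-ah})/(ah)+O_P(n^{-1/2})$.

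### 3.2. Growing dimension

Let $\mathcal M_m$ consist of the matrices $H+\Psi'$, where $H\ge0$ has rank at most $m$ and $\Psi'$ is diagonal with entries in $[1/(2K),2K]$. The loadings and the factor covariance are therefore unrestricted. Besides $\mathbb F$, we use the quasi-likelihood criterion
$$\mathbb L(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}Q).$$

Given $\Psi'$, put $M=\Psi'^{-1/2}Q\Psi'^{-1/2}$. Let $\hat\Pi$ be the projection onto those of the $m$ leading eigenvectors of $M$ whose eigenvalues exceed one, and let $\hat P=I-\hat\Pi$. By Lemma 5, both criteria are minimised over $H$ at
$$H=\Psi'^{1/2}\hat\Pi(M-I)\Psi'^{1/2}.\tag{1}$$
Let $\hat\Sigma=\hat H+\hat\Psi$ be a minimiser of $\mathbb L$ over $\mathcal M_m$ of this form. Define
$$T_m=n\min_{\mathcal M_m}\mathbb F,\qquad T_m^R=n\mathbb F(\hat\Sigma).$$
The first is the statistic of [13]. The second is the reweighted least squares statistic of Browne [7]; see also [9]. All statistics are defined arbitrarily when $Q$ is singular, an event whose probability will tend to zero.

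For the stationary version of $e^{(i)}$, put
$$\rho_i(t)=\sigma_i^{-2}\,\mathbb E_{\pi_i}\big[B_i(e^{(i)}_0)B_i(e^{(i)}_t)\big],\qquad \kappa_n=\int_0^\infty\Big\{\frac1p\sum_{i=1}^p\rho_i(t)\Big\}^2dt .$$

**Theorem 2.** Assume [A1], [D1], [D2], $h\to0$, $p\to\infty$ and $p/n\to0$. Then $c\le\kappa_n\le C$, and there are variables $\xi_n\xrightarrow{d}N(0,1)$ such that
$$\frac{T^R_k-\nu_k}{\sqrt{2\nu_k}}=\xi_n+\{\kappa_n+o_P(1)\}\,ph+o_P(1),$$
$$\frac{T_k-\nu_k}{\sqrt{2\nu_k}}=\xi_n+\{\kappa_n+o_P(1)\}\,ph-\Big\{\frac12+o_P(1)\Big\}\frac{p^2}{n}+o_P(1).$$

**Remark 3.** With critical value $\chi^2_{\nu_k}(\alpha)$, the null rejection probability of $T_k^R$ tends to $\alpha$ if and only if $ph\to0$. The same holds for $T_k$ when $p^2/n\to0$. When $ph\to0$ or $nh^2\to0$, the null rejection probability of $T_k$ tends to $\alpha$ if and only if $p^2/n\to0$.

The term $\kappa_nph$ arises because the spectrum of the increments is not flat. It can be estimated from the total periodogram of the residuals,
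$$\hat{\mathcal I}(\omega)=|\hat P\hat\Psi^{-1/2}\tilde Y(\omega)|^2,$$
where $\hat P$ is computed from $\hat\Psi$. We propose the statistic
$$T_m^*=T^R_m-\tfrac12\big\{\operatorname{av}(\hat{\mathcal I}-p+m)^2-(p-m)\big\}.$$

**Theorem 3.** Assume [A1], [D1], [D2], $\nu_k\ge1$, $h\to0$ and $p/n\to0$. Whether or not $p$ is bounded,
$$\sup_x\big|\mathbb P(T_k^*\le x)-\mathbb P(\chi^2_{\nu_k}\le x)\big|\to0 .$$

**Theorem 4.** Under the assumptions of Theorem 3, for every $m<k$ there is $c>0$ such that $\mathbb P(T_m^*\ge\nu_m+cn)\to1$. In particular, $\mathbb P(T_m^*>\chi^2_{\nu_m}(\alpha))\to1$.

**Remark 4.** If $m=0,1,\dots$ are tested in turn, the first accepted value equals $k$ with probability tending to $1-\alpha$.

For $m=k$, let $\hat\Lambda$ be the $p\times k$ matrix with top block $I_k$ whose columns span the range of $\hat H$.

**Theorem 5.** In addition to the assumptions of Theorem 2, suppose that $\Lambda^\top\Lambda\ge cpI_k$. Then $\hat\Lambda$ exists with probability tending to one. For any row $i=i_n>k$,
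$$\frac{\sqrt n}{\tau_i}(\hat\Lambda_{i\cdot}-\Lambda_{i\cdot})^\top\xrightarrow{d}N_k(0,\Phi^{-1}),\qquad \tau_i^2=\sigma_i^2+\sum_{j\le k}\Lambda_{ij}^2\sigma_j^2 .$$

**Remark 5.** Theorem 5 is a diffusion counterpart of the limit theory in [5], and it also needs no rate for $h$. Our results do not cover dimensions comparable to or larger than $n$.

## 4. Example

Take $k=2$ and any $f$ satisfying [A1] with $\Phi>0$. Form $\Lambda$ by stacking $p/6$ copies of the loading matrix used in [13], whose rows are
$$(1,0),\ (0,1);\qquad(3,1),\ (1,5);\qquad(7,-4),\ (-3,2).$$
Each of the three pairs is linearly independent. Grouping corresponding pairs gives [D2], and $\Lambda^\top\Lambda\ge cpI_2$.

Let $B_i(x)=-a_ix$ and $e^{(i)}_0=0$, with $a_i$ and $\sigma_i$ in a compact subset of $(0,\infty)$. Then [D1] holds, and
$$\rho_i(t)=\frac{a_i}2e^{-a_it},\qquad\kappa_n=\frac1{4p^2}\sum_{i,j}\frac{a_ia_j}{a_i+a_j}.$$
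In particular, $\kappa_n=a/8$ when all $a_i$ equal $a$. For $h=n^{-u}$ and $p\asymp n^v$ with $0<u,v<1$, Theorems 2 and 3 give the following limits for the probability of rejecting the true model.

| Range | $T_2$ | $T_2^R$ | $T_2^*$ |
|---|---|---|---|
| $v<\min(u,1/2)$ | $\alpha$ | $\alpha$ | $\alpha$ |
| $u<v<1-u$ | $1$ | $1$ | $\alpha$ |
| $1/2<v<u$ | $0$ | $\alpha$ | $\alpha$ |
| $v>\max(u,1-u)$ | $0$ | $1$ | $\alpha$ |

## 5. Proofs

Let $F$ and $F^0$ be the $k\times n$ matrices of increments of $f/\sqrt h$ and $Sw/\sqrt h$. Let $E_i,G_i\in\mathbb R^n$ be the increments of $e^{(i)}/(\sigma_i\sqrt h)$ and $w^{(i)}/\sqrt h$, and let $E,G$ be the matrices with these rows. Then $Y=\Lambda F+\Psi^{1/2}E$. By the Cauchy–Schwarz inequality,
$$\|F-F^0\|_F^2\le\int_0^{nh}|b(f_t)|^2dt,\qquad|E_i-G_i|^2\le\sigma_i^{-2}\int_0^{nh}B_i(e_t^{(i)})^2dt.\tag{2}$$
Both right-hand sides have mean $O(nh)$.

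Under [B1], $\pi_i$ has density proportional to $\exp(2\sigma_i^{-2}\int_0^xB_i)$, and the stationary scalar diffusion is reversible. A superscript $s$ refers to the solution driven by the same $w^{(i)}$ and started independently from $\pi_i$.

**Lemma 1.** Assume [B1].

(a) $\mathbb E\exp\langle x,E_i^s\rangle\le\exp(|x|^2/2)$ for all $x\in\mathbb R^n$.

(b) In a fixed model, let $y\in\mathbb R^n$ be a function of the Wiener processes other than $w^{(i)}$, with $|y|=o_P(1)$. Then $\langle E_i,y\rangle=o_P(1)$.

*Proof.* (a) We use the forward–backward decomposition of Lyons and Zheng [16]. Let $\delta$ be the vector with entries $(\sigma_i\sqrt h)^{-1}\int_{(l-1)h}^{lh}B_i(e^{(i),s}_t)dt$. Then $E_i^s-\delta$ is standard Gaussian. By time reversal, so is $-E_i^s-\delta$. Thus $E_i^s$ is the average of two standard Gaussian vectors, and convexity gives (a).

(b) Write $y=y'+y''$, where $y'$ keeps the coordinates with $(l-1)h<1$. Conditioning on $y$ gives $\langle G_i,y'\rangle=o_P(1)$. For $h\le1$,
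$$\langle E_i-G_i,y'\rangle^2\le|y|^2\sigma_i^{-2}\int_0^2B_i(e_t^{(i)})^2dt=o_P(1).$$
By (a), $\langle E_i^s,y''\rangle=o_P(1)$. This variable involves the $i$th unique factor only through its path on $[1,\infty)$. By Girsanov's theorem $e_1^{(i)}$ has a density, so the law of that path is absolutely continuous with respect to the stationary law. Neither law depends on $n$, and hence $\langle E_i,y''\rangle=o_P(1)$. ∎

**Proof of Theorem 1.** Following Anderson and Amemiya [2, 3], we centre at the realised latent variances. Obtain $\theta_n$ from $\theta_0$ by replacing $\Phi$ with $FF^\top/n$ and $\sigma_i^2$ with $\sigma_i^2|E_i|^2/n$. Define $Q^0$ and $\theta_n^0$ like $Q$ and $\theta_n$, using $(F^0,G)$ in place of $(F,E)$. By (2), $Q\to\Sigma(\theta_0)$ and $\theta_n\to\theta_0$ in probability. The contrast then converges uniformly on $\Theta$, and [C1] gives consistency.

The entries of $Q-\Sigma(\theta_n)$ are fixed linear combinations of terms $\langle E_i,x\rangle/n$, where $x$ is a row of $F$ or some $E_j$ with $j\ne i$. Let $x^0$ be the corresponding row of $F^0$ or $G$. Then
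$$\langle E_i,x\rangle-\langle G_i,x^0\rangle=\langle E_i,x-x^0\rangle+\langle E_i-G_i,x^0\rangle=o_P(\sqrt n).\tag{3}$$
For the first term we used (2) and Lemma 1(b). The second is, given $w^{(i)}$, centred Gaussian with variance $O_P(nh)$.

The ordinary central limit theorem gives $z_n^0=\sqrt n\operatorname{vech}(Q^0-\Sigma(\theta_0))\xrightarrow{d}N(0,\mathcal W_0)$. Since $\Sigma$ is linear in $(\Phi,\Psi)$ for fixed $A$, (3) yields
$$z_n:=\sqrt n\operatorname{vech}(Q-\Sigma(\theta_n))=z_n^0-\sqrt n\,\Delta(\theta_n^0-\theta_0)+o_P(1)=O_P(1).\tag{4}$$

From $\mathbb F(\Sigma(\hat\theta))\le\mathbb F(\Sigma(\theta_n))=O_P(1/n)$ we get $\hat z_n:=\sqrt n\operatorname{vech}(Q-\Sigma(\hat\theta))=O_P(1)$. Taylor's formula gives
$$z_n-\hat z_n=(\Delta+o_P(1))\sqrt n(\hat\theta-\theta_n),$$
so $\sqrt n(\hat\theta-\theta_n)=O_P(1)$ by [C2]. The first-order condition gives $\Delta^\top\mathcal W_0^{-1}\hat z_n=o_P(1)$. With $\mathcal K=(\Delta^\top\mathcal W_0^{-1}\Delta)^{-1}\Delta^\top\mathcal W_0^{-1}$, it follows from (4) that
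$$\sqrt n(\hat\theta-\theta_n)=\mathcal Kz_n^0-\sqrt n(\theta_n^0-\theta_0)+o_P(1),\qquad\hat z_n=(I-\Delta\mathcal K)z_n^0+o_P(1).$$
The vectors $\theta_n$, $\theta_n^0$ and $\theta_0$ have the same loading part, which proves the first limit. The second follows because $\mathcal W_0^{-1/2}(I-\Delta\mathcal K)\mathcal W_0^{1/2}$ is an orthogonal projection of rank $\nu_k$. ∎

From now on we assume [A1], [D1], [D2], $h\to0$ and $\eta:=\sqrt{p/n}\to0$. We discard events of vanishing probability without comment.

Put $s_i^2=|E_i|^2/n$. Let $v_i=E_i/s_i$ if $s_i\ge1/2$, and otherwise let $v_i$ be the vector of signs of $G_i$. The pairs $(v_i,G_i)$ are independent, and $|v_i|^2=n$. Let $R_i=\mathbb Ev_iv_i^\top$, and let $\gamma_i(l)$ be the autocovariance of $E_i^s$ at lag $l$. Let $\mathcal C$ be the orthogonal projection onto the $n\times n$ circulant matrices, and $\mathcal C^\perp$ its complement. The eigenvalues of $\mathcal C(xx^\top)$ in the Fourier basis are $|\tilde x(\omega)|^2$.

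**Lemma 2.** Uniformly in $i,j$, and for each $\ell\ge2$:

(a) $\gamma_i(0)=1+O(h)$, $\ \|s_i^2-\gamma_i(0)\|_{L^2}\le Cn^{-1/2}$, and $\||E_i-E_i^s|\|_{L^\ell}\le C_\ell$.

(b) $\|\langle x,E_i\rangle\|_{L^\ell}+\|\langle x,v_i\rangle\|_{L^\ell}\le C_\ell|x|$, and $\||v_i-G_i|\|_{L^\ell}=o(\sqrt n)$.

(c) $\|\mathcal C^\perp R_i\|_F\le C$, $\ \|R_i-I\|_*\le C(nh+\sqrt n)$, and
$$n^{-1}\langle R_i-I,R_j-I\rangle=2h\int_0^\infty\rho_i\rho_j\,dt+O\big(h^2+\sqrt{h/n}+1/n\big).$$

(d) $c\le\int_0^\infty\rho_i\rho_j\,dt\le C$.

*Proof.* We drop the index $i$ where possible.

*Step 1: spectral gap and coupling.* By [D1], the invariant density satisfies $\pi(y)\le C\pi(x)e^{-|y-x|}$ when $0\le x\le y$ or $y\le x\le0$. Its logarithm has a uniformly bounded derivative on $[-K-1,K+1]$, so both tails beyond $\pm K$ have mass at least $c$. These bounds and Itô's formula show that all moments of $e_t$ and $e_t^s$ are uniformly bounded.

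Muckenhoupt's inequality [17] states that
$$\int_0^\infty(g-g(0))^2\pi\le4\sup_{x>0}\Big(\int_x^\infty\pi\int_0^x\frac1\pi\Big)\int_0^\infty g'^2\pi .$$
The supremum is at most $C$, and the same holds on the negative half-line. Hence the semigroup $\mathsf P_t$ has a spectral gap of at least $\lambda_0=\lambda_0(K)>0$.

Solutions driven by the same noise do not cross. Therefore $m_t(x)=\mathbb E_xe_t-\mathbb Ee_0^s$ is nondecreasing in $x$. Since $\|m_t\|_{L^2(\pi)}\le Ce^{-\lambda_0t}$, monotonicity and the tail bound give $|m_t(e_0)|\le Ce^{-\lambda_0t}$. Using non-crossing again,
$$\mathbb E|e_t-e_t^s|=\int|m_t(e_0)-m_t(y)|\,\pi(dy)\le Ce^{-\lambda_0t}.$$
By interpolation, every $L^\ell$ norm of $e_t-e_t^s$ decays exponentially. As $|E-E^s|^2\le C\int_0^\infty|e_t-e_t^s|^2dt$, the last claim of (a) follows.

Together with Lemma 1(a), this gives the first claim of (b). The second follows from (2) and
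$$|v-E|\le3\big|\sqrt n-|E|\big|\le3|E-G|+3\big||G|-\sqrt n\big|.$$

*Step 2: autocovariances.* By the spectral theorem,
$$\operatorname{Cov}(e_0^s,e_t^s)=\frac{\sigma^2}2\int\lambda^{-1}e^{-\lambda t}\mu(d\lambda)$$
for a measure $\mu$ on $[\lambda_0,\infty)$. It is a probability measure, because $\mathbb E(e_t^s-e_0^s)^2/t\to\sigma^2$ as $t\to0$. The generator maps the identity function to $B$, so $\rho(t)=\frac12\int\lambda e^{-\lambda t}d\mu$ and $\int\lambda\,d\mu=2\rho(0)\le C$. Hence
$$\int_0^\infty\rho_i\rho_j\,dt=\frac14\iint\frac{\lambda\lambda'}{\lambda+\lambda'}\,\mu_i(d\lambda)\mu_j(d\lambda'),$$
which proves (d).

Put $z=e^{-\lambda h}$ and $a(\lambda)=(1-z)/(\lambda h)=\int_0^1e^{-\lambda hu}du$. Then $1-\lambda h/2\le a\le1$, and
$$\gamma(0)=\int a\,d\mu=1+O(h),\qquad\gamma(l)=-\frac12\int a\,(1-z)z^{l-1}d\mu\quad(l\ge1).$$
Summing geometric series gives
$$\sum_{l\ge1}l\gamma_i(l)\gamma_j(l)\le\frac14\iint\frac{(1-z)(1-z')}{(1-zz')^2}\,d\mu_id\mu_j\le\frac14,\tag{5}$$
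$$\sum_{l\ge1}\gamma_i(l)\gamma_j(l)=\frac h4\iint\frac{\lambda\lambda'}{\lambda+\lambda'}\,\frac{a(\lambda)^2a(\lambda')^2}{a(\lambda+\lambda')}\,d\mu_id\mu_j=h\int_0^\infty\rho_i\rho_j\,dt+O(h^2).\tag{6}$$
For the last equality, Chebyshev's integral inequality gives $a(\lambda)a(\lambda')\le a(\lambda+\lambda')$. The second fraction therefore lies between $1-(\lambda+\lambda')h$ and $1$.

Let $\Gamma$ be the correlation matrix of $E^s$. Compare it with the circulant whose entry at lag $l$ is $\gamma(\min(l,n-l))/\gamma(0)$. Since $-\gamma(l)$ is nonnegative and decreasing for $l\ge1$, (5) gives $\|\mathcal C^\perp\Gamma\|_F^2\le C\sum l\gamma(l)^2\le C$.

Lemma 1(a) gives $\gamma(0)\Gamma\le I$, so $\|\Gamma-I\|_*\le2n(1-\gamma(0))\le Cnh$. By (5) and (6),
$$n^{-1}\langle\Gamma_i-I,\Gamma_j-I\rangle=2h\int_0^\infty\rho_i\rho_j\,dt+O(h^2+1/n).$$
Thus (c) will follow from $\|R-\Gamma\|_F\le C$.

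*Step 3: normalisation.* Let $\epsilon_l$ be the $l$th entry of $E^s$, and put $\psi(x)=\mathbb E[\epsilon_1^2\mid e_0^s=x]$. Comparison with the first entry of $G$ gives $\operatorname{Var}_\pi\psi\le Ch$. By the Markov property and reversibility,
$$\operatorname{Cov}(\epsilon_1^2,\epsilon_{l+1}^2)=\operatorname{Cov}_\pi(\psi,\mathsf P_{(l-1)h}\psi)\le Che^{-\lambda_0(l-1)h}\qquad(l\ge1).$$
So $\operatorname{Var}|E^s|^2\le Cn$, and Step 1 completes the proof of (a). In particular, $\mathbb P(s<1/2)\le C/n$.

By (a), (b) and Cauchy–Schwarz, $\|R-\gamma(0)^{-1}\mathbb EEE^\top\|\le Cn^{-1/2}$. The Frobenius norm of this matrix is therefore bounded. Finally, put $\delta=E-E^s$. Lemma 1(a) gives $|\mathbb E\delta_lE^s|^2\le\mathbb E\delta_l^2$, whence
$$\|\mathbb EEE^\top-\gamma(0)\Gamma\|_F\le2(\mathbb E|\delta|^2)^{1/2}+\mathbb E|\delta|^2\le C.\qquad∎$$

By Lemma 2(a) and a union bound, $\max_i|s_i-1|=o_P(1)$. Let $V$ have rows $v_i$, and put
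$$N=VV^\top/n-I,\qquad r_i=\sum_jN_{ij}^2,\qquad\beta=\sqrt p\,\eta^2 .$$
The diagonal of $N$ is zero. Let $N^0$ be $GG^\top/n$ with its diagonal removed. Conditioning and Lemma 2(b) give
$$\max_{i\ne j}\|\sqrt n(N_{ij}-N^0_{ij})\|_{L^4}\to0.\tag{7}$$

**Lemma 3.** We have $\|N\|=O_P(\eta)$, and hence $|r|_\infty=O_P(\eta^2)$. If $p\to\infty$, then $|r-\eta^2\mathbf 1|=o_P(\beta)$, and for non-random unit vectors $u,z$,
$$|Nu|^2=\eta^2(1+o_P(1)),\qquad z^\top Nu=o_P(\eta),\qquad\sum_iu_i^2(Nu)_i^2=o_P(\eta^2).$$

*Proof.* We use decoupling and a net, as in [20]. For a unit vector $x$ and $\mathcal J\subset\{1,\dots,p\}$, put $y_{\mathcal J}=\sum_{i\in\mathcal J}x_iE_i^s$. The sum $\sum_{i\ne j}x_ix_j\langle E_i^s,E_j^s\rangle$ is the average of $4\langle y_{\mathcal J},y_{\mathcal J^c}\rangle$ over all $\mathcal J$. For an independent standard Gaussian vector $g$ and $t^2\le1/2$, Lemma 1(a) gives
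$$\mathbb Ee^{t\langle y_{\mathcal J},y_{\mathcal J^c}\rangle}\le\mathbb Ee^{t^2|y_{\mathcal J}|^2/2}=\mathbb Ee^{t\langle g,y_{\mathcal J}\rangle}\le(1-t^2)^{-n/2}\le e^{nt^2}.$$
Take $t=\pm\eta$. The sum then exceeds $4C\sqrt{np}$ in modulus with probability at most $2e^{(1-C)p}$. A $1/4$-net with at most $9^p$ points shows that the off-diagonal part of $E^sE^{s\top}$ has norm $O_P(\sqrt{np})$. In particular $\|E^s\|=O_P(\sqrt n)$. Since $\|E-E^s\|_F=O_P(\sqrt p)$, the bound on $\|N\|$ follows.

Let $p\to\infty$. The variable $n\sum_j(N^0_{ij})^2$ is $|G_i|^2/n$ times an independent $\chi^2_{p-1}$ variable. With (7), this gives $\max_i\|nr_i-p\|_{L^2}=o(p)$, which proves the claim on $r$.

Put $y_i=\sum_{j\ne i}u_j(v_j-G_j)$. Lemma 2(b) gives $|\mathbb Ev_j|\le C$, so $\mathbb E|y_i|^2\le o(n)+Cp=o(n)$. Therefore
$$n\{(N-N^0)u\}_i=\langle v_i,y_i\rangle+\Big\langle v_i-G_i,\sum_{j\ne i}u_jG_j\Big\rangle$$
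has second moment $o(n)$, and $|(N-N^0)u|=o_P(\eta)$. It remains to treat $N^0$.

We have $\mathbb E(z^\top N^0u)^2\le2/n$ and $\mathbb E(N^0u)_i^2\le1/n$. Also, $N^0u$ differs from $(GG^\top/n-I)u$ by $O_P(n^{-1/2})$. By rotation invariance, the squared norm of the latter vector is $\eta^2(1+o_P(1))$. ∎

Define $c_{ij}=\operatorname{av}(|\tilde v_i|^2-1)(|\tilde v_j|^2-1)$ and $U_n=\sum_{i<j}c_{ij}$.

**Lemma 4.** We have
$$\operatorname{av}(|\tilde V|^2-p)^2=p+2U_n+o_P(p).\tag{8}$$
If $p\to\infty$, there are variables $\xi_n\xrightarrow{d}N(0,1)$ with
$$\frac n2\|N\|_F^2=\binom p2+p\xi_n+U_n,\qquad U_n=\kappa_np^2h+o_P(p+p^2h).\tag{9}$$

*Proof.* By Parseval's identity, Lemma 2(b) and interpolation,
$$\max_i\mathbb E\operatorname{av}|\tilde v_i-\tilde G_i|^\ell\to0\quad\text{for every }\ell\ge2.\tag{10}$$
At Fourier frequencies in $(0,\pi)$, the $|\tilde G_i(\omega)|^2$ are independent standard exponential variables. Hence $\max_{i,j}\|c_{ij}-1_{\{i=j\}}\|_{L^2}\to0$. The left side of (8) equals $\sum_{i,j}c_{ij}$, so (8) follows.

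Let $p\to\infty$ and $\mathcal F_i=\sigma(v_i,G_i)$. If $a_{ij}=a_{ji}$ is $\mathcal F_i\vee\mathcal F_j$-measurable, independence gives
$$\operatorname{Var}\sum_{i<j}a_{ij}\le p^2\max_{i\neq j}\mathbb Ea_{ij}^2+p^3\max_{i\ne j}\mathbb E\big(\mathbb E[a_{ij}\mid\mathcal F_i]\big)^2.\tag{11}$$
Orthogonal decomposition gives $nN_{ij}^2=1+c_{ij}+b_{ij}$, where
$$b_{ij}=n^{-1}\langle\mathcal C^\perp v_iv_i^\top,\mathcal C^\perp v_jv_j^\top\rangle.$$

Put $b^0(x,y)=n^{-1}\langle xx^\top-I,yy^\top-I\rangle$ and $a_{ij}=b_{ij}-b^0(G_i,G_j)$. By (7) and the convergence of $c_{ij}$, we have $\max\|a_{ij}\|_{L^2}\to0$. By Lemma 2(b) and (c), $\mathbb Ea_{ij}=O(1/n)$ and
$$\|\mathbb E[a_{ij}\mid\mathcal F_i]\|_{L^2}=n^{-1}\|v_i^\top(\mathcal C^\perp R_j)v_i\|_{L^2}\le Cn^{-1}\|\mathcal C^\perp R_j\|_*\le Cn^{-1/2}.$$
Thus (11) gives $\sum_{i<j}a_{ij}=o_P(p)$.

For a symmetric degenerate kernel $b^0$, put $b^1(x,y)=\mathbb E\,b^0(G_1,x)b^0(G_1,y)$. Hall [8, Theorem 1] shows that $\sum_{i<j}b^0(G_i,G_j)$ is asymptotically centred normal with variance $p^2\mathbb E(b^0)^2/2$, provided that
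$$\{\mathbb E(b^1)^2+p^{-1}\mathbb E(b^0)^4\}/\{\mathbb E(b^0)^2\}^2\to0,$$
where the kernels are evaluated at $(G_1,G_2)$. Here $\mathbb E(b^0)^2=2+2/n$, $\mathbb E(b^0)^4\le C$ and $b^1=2b^0/n$. This proves the first part of (9), with $\xi_n=p^{-1}\sum_{i<j}b_{ij}$.

Finally, Lemma 2(c) gives
$$\operatorname{av}\big|\mathbb E|\tilde v_j|^2-1\big|\le\|R_j-I\|_*/n\le C(h+n^{-1/2}).\tag{12}$$
So $\|\mathbb E[c_{ij}\mid\mathcal F_i]\|_{L^2}\le C(h+n^{-1/2})$, and (11) yields $U_n-\mathbb EU_n=o_P(p+p^2h)$. Moreover,
$$\mathbb Ec_{ij}=n^{-1}\langle R_i-I,R_j-I\rangle+O(1/n)\qquad(i\ne j).$$
Sum this using Lemma 2(c) and (d), and note that $p^2\sqrt{h/n}\le\eta(p+p^2h)$. This gives the second part of (9). ∎

The next lemma is classical; see Swain [19].

**Lemma 5.** If $Q>0$, then (1) minimises both $\mathbb F(H+\Psi')$ and $\mathbb L(H+\Psi')$ over $H\ge0$ of rank at most $m$.

*Proof.* Up to a constant, each criterion equals $\sum_jg(\mu_j)$. Here $\mu_1\ge\dots\ge\mu_p$ are the eigenvalues of $(H+\Psi')^{-1}Q$, and $g(x)$ is $(x-1)^2/2$ or $x-1-\log x$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $M$, of which $j_0$ exceed one.

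The matrix $\Psi'^{-1}-(H+\Psi')^{-1}$ is nonnegative and has rank at most $m$, so $\lambda_{j+m}\le\mu_j\le\lambda_j$. Hence $g(\mu_{j-m})\ge g(\lambda_j)$ for $m<j\le j_0$, and $g(\mu_j)\ge g(\lambda_j)$ for $j>j_0$. The resulting lower bound $\sum_{j>\min(m,j_0)}g(\lambda_j)$ is attained by (1). ∎

Partition the rows of a $p\times k$ matrix $L$ into $L_1,L_2,L_3$ as in [D2]. Call $L$ *$c$-regular* if $|L_ax|\ge c|Lx|$ and $|Lx|\ge c|x|$ for all $x$ and $a$.

**Lemma 6.** Let $L$ be $c$-regular, let $H$ be symmetric of rank at most $k$, and put $J=LL^\top-H$. If $|d|_\infty\le1/c$, then
$$|d|+\|J\|_F\le C\|\operatorname{Diag}d+J\|_F,$$
where $C$ depends only on $c$ and $k$.

*Proof.* Put $\varepsilon=\|\operatorname{Diag}d+J\|_F$. It suffices to bound $|d|$. Since $\operatorname{rank}J\le2k$, the Eckart–Young theorem gives $|d|^2\le\varepsilon^2+2k/c^2$. We may therefore assume $\varepsilon\le c^4/2$.

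The off-diagonal blocks of $J$ have Frobenius norm at most $\varepsilon$. Also, $\|L_a^+\|\le c^{-2}$ and $\|L_1L_a^+\|\le c^{-1}$. The matrix
$$\begin{pmatrix}H_{11}&H_{12}L_2^{+\top}\\L_3^+H_{31}&L_3^+H_{32}L_2^{+\top}\end{pmatrix}$$
has rank at most $k$. Its lower right block $I_k-L_3^+J_{32}L_2^{+\top}$ is invertible, so the Schur complement vanishes:
$$H_{11}=(L_1-J_{12}L_2^{+\top})(I_k+L_3^+J^\sharp L_2^{+\top})(L_1^\top-L_3^+J_{31}).$$
Here $J^\sharp=J_{32}(I-L_2^{+\top}L_3^+J_{32})^{-1}$, and $\|J^\sharp\|_F\le2\varepsilon$.

Expand this product. In every term other than $L_1L_1^\top$, the matrix $L_1$ occurs only through $L_1L_a^+$ or its transpose. Hence $\|J_{11}\|_F\le C\varepsilon$, which bounds the first block of $d$. The other two blocks are treated in the same way. ∎

Let $\Pi$ be the projection onto the range of $\Psi^{-1/2}\Lambda$, and let $P=I-\Pi$. Define
$$\mathcal Q(d)=\|P(N+\operatorname{Diag}d)P\|_F^2,\qquad T^0=\frac n2\min_d\mathcal Q(d).$$

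**Lemma 7.** We have $\|P(\operatorname{Diag}d)P\|_F\ge c|d|$. If $p$ is constant, then $T^0\xrightarrow{d}\chi^2_{\nu_k}$. If $p\to\infty$, then $|\nabla\mathcal Q(0)|=o_P(\eta)$ and
$$T^0=\frac n2\mathcal Q(0)+o_P(p)=\frac n2\|N\|_F^2-kp+o_P(p)=\nu_k+p\xi_n+U_n+o_P(p).$$

*Proof.* The matrix $L=\Psi^{-1/2}\Lambda$ is $c$-regular, by [D2] and $\Lambda^\top\Lambda\ge I_k$. Choose $L'$ with
$$LL'^\top+L'L^\top=\operatorname{Diag}d-P(\operatorname{Diag}d)P.$$
Apply Lemma 6 to $td$ and $H=(L+tL')(L+tL')^\top$, and let $t\to0$. This gives the first claim.

For constant $p$, pass to a subsequence along which $P$ converges. By (7), the $\sqrt nN_{ij}$ with $i<j$ converge to independent standard normal variables. Adding independent $N(0,2)$ diagonal entries does not change the minimum. It makes the limit matrix standard Gaussian for the squared norm $\frac12\|\cdot\|_F^2$. The limit of $T^0$ is thus chi-squared with $(p-k)(p-k+1)/2-p=\nu_k$ degrees of freedom.

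For $p\to\infty$, apply Lemma 3 to an orthonormal basis of the range of $\Pi$. It gives
$$\mathcal Q(0)=\|N\|_F^2-2\|N\Pi\|_F^2+\|\Pi N\Pi\|_F^2=\|N\|_F^2-2k\eta^2+o_P(\eta^2).$$
It also shows that $\nabla\mathcal Q(0)=2\operatorname{diag}(\Pi N\Pi-2N\Pi)$ has norm $o_P(\eta)$. Strong convexity of $\mathcal Q$ and (9) finish the proof. ∎

We now express the criteria in terms of $N$. Put
$$\Psi_n=\operatorname{Diag}(\sigma_i^2s_i^2),\quad\Phi_n=FF^\top/n,\quad\Upsilon=VF^\top\Phi_n^{-1/2}/n,\quad L=\Psi_n^{-1/2}\Lambda\Phi_n^{1/2}+\Upsilon .$$
By (2), $\Phi_n\to\Phi$ in probability. Conditioning on $F$ and using Lemma 2(b) gives $\|\Upsilon\|_F=O_P(\eta)$. Since $\Psi_n^{-1/2}Y=\Psi_n^{-1/2}\Lambda F+V$,
$$\Psi_n^{-1/2}Q\Psi_n^{-1/2}=LL^\top+I+N-\Upsilon\Upsilon^\top .\tag{13}$$
In particular, $Q>0$.

Write a candidate $\Psi'$ as $\Psi_nD^{-1}$, with $D=I+\operatorname{Diag}d$. The admissible $D$ and their inverses are uniformly bounded, and every $d$ with $|d|_\infty\le c$ is admissible. Set
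$$L_d=D^{1/2}L,\quad\Upsilon_d=D^{1/2}\Upsilon,\quad N_d=D^{1/2}ND^{1/2},\quad Z_d=N_d+\operatorname{Diag}d-\Upsilon_d\Upsilon_d^\top .$$
Then $M-I=L_dL_d^\top+Z_d$. By [D2] and $\|\Upsilon\|=o_P(1)$, all the $L_d$ are $c$-regular for one constant $c$. Put
$$H_d=\hat\Pi(M-I),\qquad W_d=\hat P(M-I),\qquad J_d=L_dL_d^\top-H_d=W_d-Z_d .$$
The value of $\mathbb F$ at (1) is $\frac12\|W_d\|_F^2$. Also, $H_d$ is a nearest point to $M-I$, in Frobenius norm, among nonnegative matrices of rank at most $m$.

By Lemma 3,
$$\|N_d\|_F^2-\|N\|_F^2=2d^\top r+\sum_{i,j}d_id_jN_{ij}^2=2d^\top r+O_P(\eta^2)|d|^2.\tag{14}$$
For symmetric $H$ of rank at most $k$, let $J=L_dL_d^\top-H$ and $\tau=\|\operatorname{Diag}d+J\|_F$. Lemma 6 gives $|d|+\|J\|_*\le C\tau$. Since $\operatorname{diag}N_d=0$, expanding the square gives, uniformly in $d$ and $H$,
$$\|M-I-H\|_F^2=\|N\|_F^2+2d^\top r+\tau^2+O_P(\eta^2\tau^2+\eta\tau+\eta^3).\tag{15}$$

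**Lemma 8.** Let $m=k$, and let $d$ be random with $|d|=O_P(\eta)$. Then $\hat\Pi$ has rank $k$,
$$\|W_d\|+\|J_d\|+\|\hat PL_d\|=O_P(\eta),\qquad\|\hat P-P\|=o_P(1),$$
and
$$\big|\operatorname{diag}W_d-\tfrac12\nabla\mathcal Q(d)\big|=o_P(\eta),\qquad\|W_d\|_F^2=\mathcal Q(d)+2d^\top r+o_P(\eta^2).$$

*Proof.* We have $\|Z_d\|=O_P(\eta)$. By Weyl's inequality, $k$ eigenvalues of $M-I$ exceed a positive constant and the others are $O_P(\eta)$. This gives the rank and the bounds on $W_d$ and $J_d$. The bound on $\hat PL_d$ follows from
$$\hat PL_d=(W_d-\hat PZ_d)L_d^{+\top}.\tag{16}$$
With $L^0=\Psi^{-1/2}\Lambda\Phi_n^{1/2}$, we have, uniformly in $x$,
$$|L_dx-L^0x|\le o_P(1)|L^0x|.\tag{17}$$
Hence $\|\hat P\Pi\|=o_P(1)$. Since $\Pi$ and $\hat\Pi$ have equal rank, $\|\hat P-P\|=o_P(1)$.

Now $W_d=\hat PZ_d\hat P+\hat PL_dL_d^\top\hat P$ and $\operatorname{rank}(\hat P-P)\le2k$, so $\|W_d-PZ_dP\|_*=o_P(\eta)$. Any symmetric $Z$ satisfies $\|Z-PZP\|_*\le4k\|Z\|$, and $\|N_d-N\|=O_P(\eta^2)$. Therefore
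$$W_d=P(N+\operatorname{Diag}d)P+(N_d-N)+\mathcal R,\qquad\|\mathcal R\|_*=o_P(\eta).$$
Taking diagonals gives the first expansion.

For the second, $\mathcal R$ contributes $o_P(\eta^2)$ to the squared norm. The inner product of the first two terms is $\langle N,N_d-N\rangle+O_P(\eta^3)$. Thus
$$\|W_d\|_F^2=\mathcal Q(d)+\|N_d\|_F^2-\|N\|_F^2+o_P(\eta^2),$$
and (14) applies. ∎

**Lemma 9.** Let $d$ correspond to $\hat\Psi$. For $m\le k$,
$$|d|_1\le\|J_d\|_*+O_P(\eta^2).\tag{18}$$
For $m=k$, we have $|d|_1=O_P(\eta)$ and $T_k^R=T^0+o_P(p)$. If in addition $p\to\infty$, then $|d|=o_P(\eta)$.

*Proof.* Multiply the $i$th row and column of $\hat\Sigma$ by $e^{-t/2}$. This multiplies $D_{ii}$ by $e^t$. The derivative of $\mathbb L$ at $t=0$ is $(\hat\Sigma^{-1}Q)_{ii}-1=(W_d)_{ii}$. Moving $d_i$ towards zero is admissible, so $d_i(W_d)_{ii}\le0$. Since
$$(W_d)_{ii}=d_i+(J_d-\Upsilon_d\Upsilon_d^\top)_{ii},$$
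we get $|d_i|\le|(J_d-\Upsilon_d\Upsilon_d^\top)_{ii}|$, and (18) follows.

Let $m=k$. Put $\hat\Omega=\Psi_n^{1/2}\hat\Sigma^{-1}\Psi_n^{1/2}$ and $\Omega=(LL^\top+I)^{-1}=I-\bar L\bar L^\top$. The matrix $\bar L=L(I+L^\top L)^{-1/2}$ is regular with a fixed constant. We can write
$$\hat\Omega-\Omega=\operatorname{Diag}d+J',\qquad J'=\bar L\bar L^\top-H',$$
with $H'$ symmetric of rank at most $k$.

Both precision matrices are at most $CI$, and $-\log\det$ is uniformly strongly convex on that set. Since $\Psi_n^{1/2}\Omega^{-1}\Psi_n^{1/2}\in\mathcal M_k$, optimality and (13) give
$$c\|\hat\Omega-\Omega\|_F^2\le|\langle\hat\Omega-\Omega,N-\Upsilon\Upsilon^\top\rangle|\le\|J'\|_*\|N\|+\|\hat\Omega-\Omega\|_F\|\Upsilon\|_F^2 .$$
Lemma 6 now gives $|d|=O_P(\eta)$. Lemma 8 and (18) improve this to $|d|_1=O_P(\eta)$, so $d^\top r=O_P(\eta^3)$.

The minimiser $\hat\Psi$ is therefore interior, and $\operatorname{diag}W_d=0$. By Lemma 8, $|\nabla\mathcal Q(d)|=o_P(\eta)$. Strong convexity gives $\mathcal Q(d)=\min\mathcal Q+o_P(\eta^2)$, and hence $T_k^R=\frac n2\|W_d\|_F^2=T^0+o_P(p)$. If $p\to\infty$, then also $|\nabla\mathcal Q(0)|=o_P(\eta)$, so $|d|=o_P(\eta)$. ∎

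**Proof of Theorem 2.** The bounds on $\kappa_n$ follow from Lemma 2(d). Since $\sqrt{2\nu_k}\sim p$, the expansion of $T_k^R$ follows from Lemmas 4, 7 and 9. As $n\beta^2=p^3/n$, it remains to prove
$$\min_d\|W_d\|_F^2=\mathcal Q(0)-\beta^2+o_P(\eta^2+\beta^2).\tag{19}$$

Taking $d=0$ and $H=LL^\top$ in (15) bounds the minimum by $\|N\|_F^2+O_P(\eta^3)$. Since $|r|=O_P(\beta)$, (15) then shows that $\tau=O_P(\eta+\beta)$ at a minimiser. Passing to subsequences, we distinguish two cases.

Suppose that $\beta=O(\eta)$. For $|d|=O_P(\eta)$, Lemma 3 gives $d^\top r=\eta^2\operatorname{tr}(P\operatorname{Diag}d)+o_P(\eta^2)$. By Lemmas 7 and 8,
$$\|W_d\|_F^2=\mathcal Q(0)+\|P\operatorname{Diag}(d+\eta^2\mathbf 1)P\|_F^2-\beta^2+o_P(\eta^2).$$
Applying this to a minimiser and to $d=-\eta^2\mathbf 1$ proves (19).

Suppose that $\eta=o(\beta)$. Then $\mathcal Q(0)=\|N\|_F^2+o_P(\beta^2)$. At a minimiser,
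$$d^\top r=\eta^2\operatorname{tr}(\operatorname{Diag}d+J_d)+o_P(\beta^2)\ge-\beta\tau+o_P(\beta^2).$$
Since $\tau^2-2\beta\tau\ge-\beta^2$, (15) gives the lower bound in (19). The choice $d=-\eta^2\mathbf 1$, $H=L_dL_d^\top$ in (15) gives the upper bound. ∎

For the correction term, put $\zeta=(\tilde V^\top,\tilde F^\top)^\top$ and $\varpi=p+|\tilde V|^2$. Both are functions of $\omega$.

**Lemma 10.** Uniformly over real symmetric matrices $\Xi$,
$$\operatorname{av}\big(\varpi|\zeta^*\Xi\zeta|\big)\le O_P(p)\|\Xi\|_* .$$

*Proof.* By spectral decomposition, it suffices to bound $\operatorname{av}\varpi|\tilde F|^2$ and $\sup_{|x|=1}\operatorname{av}\varpi|x^\top\tilde V|^2$. At each frequency, $\mathbb E|\tilde V|^2\le C_0p$ and $\operatorname{Var}|\tilde V|^2\le Cp$. The first average is $O_P(p)$ by conditioning on $F$.

In the second, the frequencies with $|\tilde V|^2\le2C_0p$ contribute at most $Cp\|I+N\|$. At the other frequencies,
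$$\varpi|x^\top\tilde V|^2\le C\big(|\tilde V|^2-\mathbb E|\tilde V|^2\big)^2,$$
and the right side has mean $O(p)$. ∎

In the remaining proofs, $d$ corresponds to $\hat\Psi$. With $\mathsf B=\hat P(L_d-\Upsilon_d)\Phi_n^{-1/2}$, we have
$$\hat{\mathcal I}=|\hat PD^{1/2}\tilde V+\mathsf B\tilde F|^2=|\tilde V|^2+\zeta^*\hat\Xi\zeta,\qquad\hat\Xi=\begin{pmatrix}\operatorname{Diag}d-D^{1/2}\hat\Pi D^{1/2}&D^{1/2}\mathsf B\\\mathsf B^\top D^{1/2}&\mathsf B^\top\mathsf B\end{pmatrix}.\tag{20}$$

**Proof of Theorem 3.** By Lemmas 8 and 9, $\|\mathsf B\|=O_P(\eta)$, and $\hat{\mathcal I}-|P\tilde V|^2=\zeta^*\Xi\zeta$ for a matrix with $\|\Xi\|_*=o_P(1)$. Also $|\mathsf B\tilde F|^2\le\|\mathsf B\|^2\|F\|_F^2=O_P(p)$, so $\hat{\mathcal I}\le O_P(1)\varpi$ uniformly in $\omega$. Lemma 10 yields
$$\operatorname{av}(\hat{\mathcal I}-p+k)^2=\operatorname{av}(|P\tilde V|^2-p+k)^2+o_P(p).\tag{21}$$
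By a subsequence argument, we may assume that $p$ is constant or that $p\to\infty$.

If $p$ is constant, (10) lets us replace $\tilde V$ by $\tilde G$. The variables $|P\tilde G(\omega)|^2$ with $0<\omega<\pi$ are independent gamma variables with mean and variance $p-k$. So the right side of (21) tends to $p-k$, and $T_k^*=T^0+o_P(1)\xrightarrow{d}\chi^2_{\nu_k}$.

Let $p\to\infty$, and put $a=|\tilde V|^2-p$. By Lemma 2(b) and (12),
$$\max_\omega\|a\|_{L^2}\le Cp,\qquad\operatorname{av}\|a\|_{L^2}\le C\sqrt p+Cp(h+n^{-1/2})=o(p).$$
For a non-random unit vector $u$, put $g(\omega)=|\mathbb E\,u^\top\tilde V(\omega)|^2$. Since $|\sum_iu_i\mathbb Ev_i|^2\le Cp$, we have $\max g\le Cp$ and $\operatorname{av}g\le C\eta^2$. Independence and Lemma 2(b) give $\|u^\top\tilde V\|_{L^4}^2\le C(1+g)$. Consequently,
$$\mathbb E\operatorname{av}\big\{|a|(1+|\Pi\tilde V|^2)+|\Pi\tilde V|^4\big\}=o(p).$$

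Since $|P\tilde V|^2-p+k=a-(|\Pi\tilde V|^2-k)$, the right side of (21) is $\operatorname{av}a^2+o_P(p)$. By (8), this equals $p+2U_n+o_P(p)$. Lemmas 7 and 9 now give
$$T_k^*=T^0-U_n+o_P(p)=\nu_k+p\xi_n+o_P(p).$$
Both $(T_k^*-\nu_k)/p$ and $(\chi^2_{\nu_k}-\nu_k)/p$ converge to $N(0,1)$. In either case the limit law is continuous, so the distribution functions converge uniformly. ∎

**Proof of Theorem 4.** Put $\vartheta=\|J_d\|_F$. Since $L_d$ is regular and $\operatorname{rank}H_d<k$, we have $\vartheta\ge c$. By (18), $|d|_1\le C\vartheta$, so $d^\top r=O_P(\eta^2)\vartheta$. Lemma 6 and (15) give
$$T_m^R\ge\frac n2\|N\|_F^2+cn\vartheta^2 .$$

Next, $\|\hat PL_d\|^2=\|\hat PJ_d\hat P\|\le\vartheta$, so $\|\hat\Xi\|_*=O_P(1)\vartheta$ in (20). By (2) and the Gaussian tails of $\tilde F^0$, we have $\max_\omega|\tilde F|^2=o_P(n)$. Hence, uniformly in $\omega$,
$$|\zeta^*\hat\Xi\zeta|\le O_P(1)\vartheta\,(\varpi+|\tilde F|^2)\le o_P(n/p)\,\vartheta\varpi .$$
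Lemma 10 therefore gives
$$\operatorname{av}\varpi|\zeta^*\hat\Xi\zeta|=O_P(p)\vartheta,\qquad\operatorname{av}(\zeta^*\hat\Xi\zeta)^2=o_P(n)\vartheta^2 .$$
It follows that
$$\operatorname{av}(\hat{\mathcal I}-p+m)^2\le\operatorname{av}(|\tilde V|^2-p)^2+o_P(n)\vartheta^2.$$
By Lemmas 3 and 4, for bounded as well as diverging $p$,
$$\frac n2\|N\|_F^2-\frac12\operatorname{av}(|\tilde V|^2-p)^2=\nu_m+O_P(p).$$
Thus $T_m^*\ge\nu_m+cn$ with probability tending to one. The last assertion follows from $\chi^2_{\nu_m}(\alpha)=\nu_m+O(p)$. ∎

**Proof of Theorem 5.** The columns of
$$\check\Lambda=\hat\Psi^{1/2}\hat\Pi L_d\Phi_n^{-1/2}=\Lambda+n^{-1}\Psi^{1/2}EF^\top\Phi_n^{-1}-\hat\Psi^{1/2}\hat PL_d\Phi_n^{-1/2}\tag{22}$$
lie in the range of $\hat H$, and $\|\check\Lambda-\Lambda\|=O_P(\eta)$. The top block of $\check\Lambda$ therefore tends to $I_k$. So $\hat\Lambda$ exists and equals $\check\Lambda(I_k+o_P(1))$.

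Define $y\in\mathbb R^p$ by $y_i=1$, $y_j=-\Lambda_{ij}$ for $j\le k$, and $y_j=0$ otherwise. Then $y^\top\Lambda=0$ and $y^\top\hat\Lambda=\hat\Lambda_{i\cdot}-\Lambda_{i\cdot}$. The vector $z=\Psi^{1/2}y/\tau_i$ has unit norm, and $Pz=z$.

The assumption on $\Lambda$ gives $\|L_d^+\|=O_P(p^{-1/2})$. By Lemmas 8 and 9, $\|W_d\Pi\|+\|\hat PZ_d-PN\|=o_P(\eta)$. By (17), $\|PL_d^{+\top}\|=o_P(p^{-1/2})$. Hence (16) becomes, in operator norm,
$$\hat PL_d=-PN\Pi L_d^{+\top}+o_P(n^{-1/2})=O_P(n^{-1/2}).$$
Lemma 3 gives $|z^\top N\Pi|=o_P(\eta)$, and $\|\Psi^{-1}\hat\Psi-I\|=o_P(1)$. So the last term of (22), multiplied on the left by $y^\top/\tau_i$, is $o_P(n^{-1/2})$.

By Lemma 2(b), relation (3) holds uniformly in $i$ under [D1]. Since $z$ has at most $k+1$ nonzero entries,
$$n^{-1/2}FE^\top z=n^{-1/2}F^0G^\top z+o_P(1)\xrightarrow{d}N_k(0,\Phi).$$
Multiplication by $\Phi_n^{-1}$ completes the proof. ∎

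## References

[1] Aït-Sahalia, Y. and Xiu, D. (2017). Using principal component analysis to estimate a high dimensional factor model with high-frequency data. *J. Econometrics* 201, 384–399.

[2] Amemiya, Y. and Anderson, T. W. (1990). Asymptotic chi-square tests for a large class of factor analysis models. *Ann. Statist.* 18, 1453–1463.

[3] Anderson, T. W. and Amemiya, Y. (1988). The asymptotic normal distribution of estimators in factor analysis under general conditions. *Ann. Statist.* 16, 759–771.

[4] Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 5, 111–150.

[5] Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. *Ann. Statist.* 40, 436–465.

[6] Bartlett, M. S. (1935). Some aspects of the time-correlation problem in regard to tests of significance. *J. Roy. Statist. Soc.* 98, 536–543.

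[7] Browne, M. W. (1974). Generalized least squares estimators in the analysis of covariance structures. *South African Statist. J.* 8, 1–24.

[8] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

[9] Hayakawa, K. (2019). Corrected goodness-of-fit test in covariance structure analysis. *Psychol. Methods* 24, 371–389.

[10] He, Y., Wang, Z. and Xu, G. (2020). A note on the likelihood ratio test in high-dimensional exploratory factor analysis. arXiv:2008.06596.

[11] Hounyo, U., Kao, C. and Kim, M. S. (2026). A high-dimensional LM test for cross-sectional independence with serially correlated data. arXiv:2611.02308.

[12] Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scand. J. Statist.* 24, 211–229.

[13] Kusano, S. and Uchida, M. (2022). Statistical inference in factor analysis for diffusion processes from discrete observations. arXiv:2202.01481.

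[14] Kusano, S. and Uchida, M. (2022). Structural equation modeling with latent variables for diffusion processes based on high-frequency data. arXiv:2210.11677.

[15] Kusano, S. and Uchida, M. (2025). Statistical inference in SEM for diffusion processes with jumps based on high-frequency data. arXiv:2505.12712.

[16] Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 249–271.

[17] Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.* 44, 31–38.

[18] Schott, J. R. (2005). Testing for complete independence in high dimensions. *Biometrika* 92, 951–956.

[19] Swain, A. J. (1975). A class of factor analysis estimation procedures with common asymptotic sampling properties. *Psychometrika* 40, 315–335.

[20] Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
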